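# Limits of consistency for sufficient reductions estimated with SPICE weights in abundant regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the rate of Cook, Forzani and Rothman for sufficient reductions estimated with SPICE (graphical lasso) weights can be improved without sparsity. We assume normal errors with a well-conditioned covariance matrix, a correctly specified basis, $p\asymp n^\gamma$, and a tuning parameter between two sufficiently large constant multiples of $\sqrt{\log p/n}$. In abundant regressions the estimated reduction is consistent when $\gamma<2/3$. For $\gamma\ne1/2$ we find the best rate exponent that is valid under all fixed eigenvalue bounds. For each $\gamma>2/3$ we construct abundant regressions, with eigenvalue bounds depending on $\gamma$, in which the estimated and true reductions are asymptotically uncorrelated.

## 1. Introduction

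A regression with many predictors may be tractable because few of them matter, or because so many matter that their errors average out. Cook, Forzani and Rothman (2012), hereafter CFR, called regressions of the second kind *abundant*. They studied the estimation of a sufficient reduction, which is a low-dimensional function $R(X)$ of $X\in\mathbb R^p$ that carries all the information in $X$ about a response $Y$ [Cook (2007)]. Their estimators are indexed by a weight matrix. One of the two they recommended is the $\ell_1$-penalized likelihood estimator of the inverse error covariance matrix, known as SPICE or the graphical lasso [Rothman et al. (2008)].

The bound of CFR for this estimator contains the term $\omega_{\rm spice}=\{(s+1)\log p/n\}^{1/2}$, where $s$ counts the nonzero off-diagonal entries of the inverse error covariance matrix. Without sparsity, it gives consistency only when $p^2\log p=o(n)$. In their Section 5.3, CFR anticipated that the bound could be improved, especially in the nonsparse case. One might even expect that no restriction on $p$ is needed, since identity weights are consistent in every abundant regression with well-conditioned errors.

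Later work on accumulating information has covered least squares and related predictors [Cook, Forzani and Rothman (2013)], partial least squares [Cook and Forzani (2019)] and interpolation in factor models [Bunea, Strimas-Mackey and Wegkamp (2022)]. Minimax bounds for related classification problems were obtained by Minsker, Ndaoud and Shen (2021) and Bing and Wegkamp (2023). These results do not settle the question about SPICE weights. For SPICE itself, Ravikumar et al. (2011) gave improved rates under degree and irrepresentability conditions. Banerjee, El Ghaoui and d'Aspremont (2008) gave general eigenvalue bounds for the version with a penalized diagonal. The counterexamples of Meinshausen (2008) and Heinävaara et al. (2016) concern recovery of the graph, which is not needed to estimate a reduction.

In this article we answer the question for normal errors, a correct basis and $p\asymp n^\gamma$. The tuning parameter has the order prescribed by CFR, with a large enough constant. Over abundant regressions whose error covariance eigenvalues are bounded away from zero and infinity, the results are as follows.

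| Growth of $p$ | Bound of CFR without sparsity | Worst-case error of the reduction |
|---|---|---|
| $0<\gamma<1/2$ | $p\sqrt{\log p/n}$ | $p^{1/2}\sqrt{\log p/n}$, up to constants |
| $1/2<\gamma<2/3$ | diverges | $p^{3/4}\sqrt{\log p/n}$, up to $n^\epsilon$ |
| $\gamma>2/3$ | diverges | inconsistent; correlation with $R$ tends to 0 |

The upper bounds hold for any fixed eigenvalue bounds. In the examples for the last two rows, those bounds depend on $\gamma$ and $\epsilon$, but not on $n$ or $p$.

Three consequences follow. First, the anticipated improvement exists, but it ends at $\gamma=2/3$. For $2/3<\gamma<1$, SPICE can fail in a regression where the unpenalized weights attain the root-$n$ rate. Second, the worst-case rate is discontinuous: it changes from about $n^{-1/4}$ to about $n^{-1/8}$ as $\gamma$ crosses $1/2$. Third, one sequence of regressions defeats every tuning parameter in the prescribed range, so choosing within that range from the data does not help.

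Sections 2 and 3 describe the model and the estimators, and Section 4 lists the standing conditions. Upper bounds are in Section 5, examples are in Section 6, and Section 7 is a discussion. Proofs are collected in the Supplement.

We write $\|A\|$, $\|A\|_F$ and $\|A\|_*$ for the spectral, Frobenius and nuclear norms, and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. The largest absolute entry is $|A|_\infty$, and $|A|_1=\sum_{i\ne j}|A_{ij}|$ omits the diagonal. The matrix of signs is $\operatorname{sgn}A$, with $\operatorname{sgn}0=0$. The symbols $\mathbf 1$ and $J$ denote a vector and a matrix of ones. We write $a\lesssim b$ if $a\le cb$ for all large $n$, with $c$ independent of $n$.

## 2. Model

Conditionally on the responses, the observations follow the inverse regression model
$$X_i=\mu+\Gamma\xi_i+\varepsilon_i,\qquad \xi_i=\beta f_i,\qquad i=1,\dots,n. \tag{2.1}$$
The errors are independent $N_p(0,\Delta)$ vectors, $\Gamma\in\mathbb R^{p\times d}$ and $\beta\in\mathbb R^{d\times r}$. The vectors $f_i=f(Y_i)\in\mathbb R^r$ are known, and $d\le r$ are fixed. This is the favorable setting of Section 6 of CFR. Without loss of generality,
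$$\sum_i f_i=0,\qquad n^{-1}\sum_i f_if_i^T=I_r,\qquad \beta\beta^T=I_d.$$

The sufficient reduction is
$$R(x)=\eta^T(x-\mu),\qquad \eta=\Delta^{-1}\Gamma(\Gamma^T\Delta^{-1}\Gamma)^{-1}.$$
A new observation is $X_{\rm new}=\mu+\Gamma\xi_{\rm new}+\varepsilon_{\rm new}$. Its two random terms are independent of each other and of the sample errors, and $E\|\xi_{\rm new}\|^2=O(1)$.

## 3. Estimation

### 3.1. Estimators

Let $\hat B$ be the coefficient matrix and $\hat\Delta$ the residual covariance matrix, with divisor $n-r-1$, from the regression of $X$ on $f$. Given a weight matrix $\hat W>0$, let $\hat V$ contain the first $d$ eigenvectors of $\hat B^T\hat W\hat B$. The estimator of CFR is
$$\hat R(x)=\hat\eta^T(x-\bar X),\qquad \hat\eta=\hat W\hat\Gamma(\hat\Gamma^T\hat W\hat\Gamma)^{-1},\qquad\hat\Gamma=\hat B\hat V.$$
The coordinates of a reduction are arbitrary, so we measure the error by
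$$\mathcal E(\hat R)=\min_{O^TO=I_d}\big\{E_{\rm new}\|O\hat R(X_{\rm new})-R(X_{\rm new})\|^2\big\}^{1/2},$$
where the expectation is over the new observation only.

### 3.2. SPICE weights

Let $\hat D=\operatorname{diag}(\hat\Delta)$ and $S=\hat D^{-1/2}\hat\Delta\hat D^{-1/2}$. The reduction $\hat R_{\rm spice}$ uses $\hat W=\hat D^{-1/2}\hat\Omega\hat D^{-1/2}$, where
$$\hat\Omega=\arg\min_{\Omega>0}\{\operatorname{tr}(S\Omega)-\log\det\Omega+\lambda|\Omega|_1\}. \tag{3.1}$$
For $\lambda>0$ the minimizer exists and is unique [Ravikumar et al. (2011), Lemma 3]. It is characterized by
$$\hat\Omega^{-1}=S+\lambda\hat Z. \tag{3.2}$$
Here $\hat Z$ is symmetric with zero diagonal, $|\hat Z|_\infty\le1$, and $\hat Z_{ij}=\operatorname{sgn}\hat\Omega_{ij}$ at each nonzero off-diagonal entry of $\hat\Omega$.

## 4. Asymptotic context

The conditions of this section hold throughout.

### 4.1. Dimension and signal

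We assume that $p\asymp n^\gamma$ for a fixed $\gamma>0$, and that the eigenvalues of $\Delta$ lie in $[1/K,K]$ for a fixed $K$. The eigenvalues of $\Gamma^T\Gamma$ are all of order $h$, where $1\le h\lesssim p$. The regression is abundant if $h\asymp p$. We put $\kappa=\{p/(nh)\}^{1/2}$, whose reciprocal CFR call the oracle rate.

### 4.2. Tuning parameter

Let $C$ be the correlation matrix of $\Delta$, and let $\lambda_0=c_0\sqrt{\log p/n}$. By Bernstein's inequality and a union bound, the event
$$\mathcal A=\Big\{|S-C|_\infty\le\lambda_0/4,\ \ \max_j|\hat\Delta_{jj}/\Delta_{jj}-1|\le\lambda_0\Big\}$$
has probability tending to one whenever $c_0$ exceeds an absolute constant. Fix any such $c_0$ and any $c_1\ge1$. The tuning parameter may be any function of the data with values in
$$\mathcal I=[\lambda_0,c_1\lambda_0].$$

Suppose that $\Delta$ is block diagonal. On $\mathcal A$, the entries of $S$ between blocks are smaller than $\lambda$ in absolute value. By (3.2), $\hat\Omega$ is then block diagonal and each block solves its own problem (3.1), as observed by Witten, Friedman and Simon (2011) and Mazumder and Hastie (2012).

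We say that a bound holds *with high probability* if, for every fixed $k$, it holds on $\mathcal A$ outside an event of probability $O(n^{-k})$. Its implied constant may depend on $k$. Polynomially many such bounds can be combined.

## 5. Improved rates

A weight matrix need not converge in order to give a consistent reduction. The first lemma shows that control of its condition number is enough. Bickel and Levina (2004) used the same principle in discriminant analysis.

**Lemma 5.1.** *Let $\hat W>0$ be any weight matrix.*

(i) *If its condition number is $O_p(\chi)$ and $\chi\kappa^2\to0$, then $\mathcal E(\hat R)=O_p\{\chi^{1/2}(\kappa+h^{-1/2})\}$.*

(ii) *If $\|\hat W-\Delta^{-1}\|=O_p(\omega)$ with $\omega\to0$ and $\kappa\to0$, then $\mathcal E(\hat R)=O_p(\kappa+\omega h^{-1/2})$.*

The next lemma is deterministic. Its proof uses the usual slow-rate argument for the lasso [cf. Greenshtein and Ritov (2004)].

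**Lemma 5.2.** *Let $C$ and $S$ be $m\times m$ correlation matrices with $|S-C|_\infty\le\lambda/4$, and let the eigenvalues of $C$ lie in $[1/K,K]$. Define*
$$\ell(\Theta)=\operatorname{tr}(C\Theta)-\log\det(C\Theta)-m,\qquad \Lambda=\inf_{\Theta>0}\{\ell(\Theta)+2\lambda|\Theta|_1\}.$$
*Then $\Lambda\le2K\lambda m^{3/2}$, and the solution of (3.1) satisfies:*

(i) $\|\hat\Omega^{-1}-C\|\le2\lambda m$.

(ii) $\operatorname{tr}(C\hat\Omega)\le m$ *and* $\lambda|\hat\Omega|_1\le\min(m,2\Lambda)$.

(iii) $\|\hat\Omega^{1/2}G\|_F\le K^{1/2}(\|G\|_F+\Lambda^{1/2}\|G\|)$ *for every matrix $G$ with $m$ rows.*

(iv) $\|\hat\Omega-C^{-1}\|_*\le2K(m\Lambda)^{1/2}$.

Parts (i) and (iii) show that the SPICE weight matrix has condition number
$$O_p\{(1+\lambda_0p)(1+\lambda_0p^{3/2})\}. \tag{5.1}$$

**Proposition 5.1.** *Under the conditions of Sections 2 and 4:*

(i) *If $\omega_{\rm spice}\to0$ and $\kappa\to0$, then $\mathcal E(\hat R_{\rm spice})=O_p(\kappa+\omega_{\rm spice}h^{-1/2})$.*

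(ii) *If $\gamma<1/2$, then $\mathcal E(\hat R_{\rm spice})=O_p(\lambda_0ph^{-1/2})$.*

(iii) *If $\gamma\ge1/2$ and $\lambda_0^2p^{5/2}=o(h)$, then $\mathcal E(\hat R_{\rm spice})=O_p(\lambda_0p^{5/4}h^{-1/2})$.*

Part (i) divides the SPICE term in Proposition 5.2 of CFR by $h^{1/2}$. Parts (ii) and (iii) use no sparsity. In abundant regressions they give the orders $\lambda_0p^{1/2}$ and $\lambda_0p^{3/4}$, and hence consistency for every $\gamma<2/3$.

## 6. Least favorable regressions

### 6.1. Theoretical results

Our main result shows that the exponents in Proposition 5.1(ii) and (iii) cannot be reduced.

**Proposition 6.1.** *Fix $\gamma\ne1/2$, $\epsilon>0$ and the constants $c_0,c_1$ of Section 4.2. There is a sequence of models (2.1) with $d=r=1$ such that:*

- *$\Delta$ is a correlation matrix with eigenvalues in $[1/K,K]$, where $K=K(\gamma,\epsilon)$;*
- *all but $o(p)$ entries of $\Gamma$ equal 1, and the others tend to 0 uniformly, so the regression is abundant.*

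*For every choice of $\lambda\in\mathcal I$, which may depend on the data, this sequence satisfies the following.*

(i) *If $\gamma<1/2$, then $\mathcal E(\hat R_{\rm spice})\gtrsim\lambda_0p^{1/2}$ with probability tending to one. Here $K=2$ suffices.*

(ii) *If $1/2<\gamma\le2/3$, then $\mathcal E(\hat R_{\rm spice})\ge n^{-\epsilon}\lambda_0p^{3/4}$ with probability tending to one.*

(iii) *If $\gamma>2/3$, then $\mathcal E(\hat R_{\rm spice})\to\infty$ and*
$$\operatorname{corr}\{\hat R_{\rm spice}(X_{\rm new}),R(X_{\rm new})\mid\text{sample}\}\to0,$$
*both in probability.*

The failure in (iii) cannot be repaired by rescaling the estimated reduction. It is caused by the weights. In the same regressions, Lemma 5.1 gives error $O_p(n^{-1/2}+p^{-1/2})$ for identity or diagonal weights. When $\gamma<1$, it gives error $O_p(n^{-1/2})$ for $\hat W=\hat\Delta^{-1}$.

### 6.2. Two kinds of blocks

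By (3.2), SPICE adds $\lambda$ times a sign matrix to the sample correlations. The sign matrix of a well-conditioned matrix can have very large eigenvalues. We use this in two ways, one for each factor in (5.1). In the next two lemmas, $C$ is one diagonal block of a block diagonal $\Delta$, and $\hat W$ is the corresponding block of the SPICE weights.

The first kind of block causes signal to be discarded.

**Lemma 6.1.** *Let $q\to\infty$ through powers of 2, with $q^2\le n^{1-\delta}$ for a fixed $\delta>0$. There is a $q^2\times q^2$ correlation matrix $C$ with eigenvalues in $[4/5,2]$ such that, with high probability, for all $\lambda\in\mathcal I$,*
$$\|\hat W^{-1}-C-(\lambda/2)J\|\lesssim\lambda q\qquad\text{and}\qquad\mathbf 1^T\hat W\mathbf 1\le2/\lambda.$$

Thus $q^2$ informative predictors can receive no more total weight than about $1/\lambda$ of them should.

The second kind of block puts a very large weight on one direction.

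**Lemma 6.2.** *Let $\gamma>1/2$ and $0<\delta<\min\{1/20,(\gamma-1/2)/2\}$. Put*
$$p'=pn^{-2\delta},\qquad b=\min(p',n^{1-5\delta}).$$
*There is a constant $K=K(\gamma,\delta)$ with the following property. For large $n$ and each $\lambda_*\in\mathcal I$, there are a correlation matrix $C$ of dimension at most $p'$, with eigenvalues in $[1/K,K]$, and a unit vector $e$ with $|e|_\infty\lesssim\lambda_0^{1/2}$, such that with high probability*
$$e^T\hat We\gtrsim n^{-\delta/4}\lambda_0p'b^{1/2}$$
*for all $\lambda\in\mathcal I$ with $|\lambda-\lambda_*|\le n^{-\delta}\lambda_0$. The implied constants do not depend on $\lambda_*$.*

This block consists of about $\log n$ groups of predictors of geometrically decreasing size. The zeros imposed by the penalty on one group force a set of large eigenvalues. These are passed to the next group, which concentrates them on fewer directions. Only a constant factor of their sum is lost at each step, and at the last step a single direction remains.

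## 7. Discussion

### 7.1. A repair

Fix $c>1$ and truncate the eigenvalues of $\hat\Omega$ to $[1/c,c]$ before forming $\hat W$. By Lemma 5.1(i), the resulting reduction is consistent in every abundant regression of Section 4, for every $\gamma$. If $\omega_{\rm spice}\to0$ and $c>K^2$, the truncation is inactive with probability tending to one, so Proposition 5.1(i) is retained.

### 7.2. Weaker signals

Multiplying $\Gamma$ in our examples by $(h/p)^{1/2}$ shows that Proposition 5.1(ii) has the exact order for every $h$. For $\gamma>1/2$, it also shows that Proposition 5.1(iii) is sharp up to $n^\epsilon$ throughout its range of $h$.

### 7.3. Scope

The constant $K$ in Lemma 6.2 is very large, and it grows as $\epsilon\downarrow0$ or $\gamma\downarrow2/3$. The examples limit what can be proved from eigenvalue bounds alone. They do not describe typical behavior at moderate sample sizes, and they do not cover a cross-validated tuning parameter that falls outside $\mathcal I$. We have not determined the threshold for a prescribed small $K$, the exact rate at $\gamma=1/2$, or whether consistency holds at $\gamma=2/3$.

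## Supplement: Proofs

### S.1. Proof of Lemma 5.1

Write $\hat B=\Gamma\beta+\Psi$, where the columns of $\Psi$ are $N_p(0,\Delta/n)$. Both $\|\Psi\|$ and $\|\bar\varepsilon\|$ are $O_p(\kappa h^{1/2})$. For orthogonal $O$ and $\tilde\eta=\hat\eta O^T$,
$$O\hat R(X_{\rm new})-R(X_{\rm new})=(\tilde\eta^T\Gamma-I)\xi_{\rm new}+(\tilde\eta-\eta)^T\varepsilon_{\rm new}-\tilde\eta^T\bar\varepsilon. \tag{S.1}$$

For (i), rescale $\hat W$ to have smallest eigenvalue 1, which does not change $\hat R$. The $d$th singular value of $\hat W^{1/2}\Gamma\beta$ is $\gtrsim h^{1/2}$, while
$$\|\hat W^{1/2}\Psi\|=O_p(\chi^{1/2}\kappa h^{1/2})=o_p(h^{1/2}).$$
Hence the Moore–Penrose inverse $(\hat W^{1/2}\hat\Gamma)^+$ has norm $O_p(h^{-1/2})$. Since $\hat\eta^T=(\hat W^{1/2}\hat\Gamma)^+\hat W^{1/2}$,
$$\|\hat\eta\|=O_p(\chi^{1/2}h^{-1/2}),\qquad\|\hat\eta^T\Psi\|+\|\hat\eta^T\bar\varepsilon\|=O_p(\chi^{1/2}\kappa).$$

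The columns of $\hat V$ are eigenvectors of $\hat B^T\hat W\hat B$, so $\hat\eta^T\hat B=\hat V^T$. Thus $\hat\eta^T\Gamma\beta=\hat V^T-\hat\eta^T\Psi$, and the singular values of $\hat\eta^T\Gamma$ are within $\|\hat\eta^T\Psi\|$ of 1. The polar decomposition gives an $O$ with $\|\tilde\eta^T\Gamma-I\|=O_p(\chi^{1/2}\kappa)$. Part (i) follows from (S.1) and $\|\eta\|\lesssim h^{-1/2}$.

For (ii), these bounds hold with $\chi=1$. Return to the original scale of $\hat W$, and write
$$\tilde\eta-\eta=(I-\eta\Gamma^T)\tilde\eta+\eta(\Gamma^T\tilde\eta-I).$$
The matrix $I-\eta\Gamma^T$ has bounded norm and annihilates $\Delta^{-1}\Gamma$. Also,
$$\hat W\hat\Gamma=\Delta^{-1}\Gamma\beta\hat V+(\hat W-\Delta^{-1})\Gamma\beta\hat V+\hat W\Psi\hat V,$$
and $\|(\hat\Gamma^T\hat W\hat\Gamma)^{-1}\|=O_p(1/h)$. Therefore $\|\tilde\eta-\eta\|=O_p\{(\omega+\kappa)h^{-1/2}\}$, and (S.1) gives (ii). ∎

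### S.2. Proofs of Lemma 5.2 and Proposition 5.1

The bound on $\Lambda$ follows by taking $\Theta=C^{-1}$, since $|C^{-1}|_1\le m\|C^{-1}\|_F\le Km^{3/2}$. Part (i) follows entrywise from (3.2).

The inner product of (3.2) with $\hat\Omega$ gives $\operatorname{tr}(S\hat\Omega)+\lambda|\hat\Omega|_1=m$. Since $S-C$ has zero diagonal, $|\langle S-C,\Theta\rangle|\le\lambda|\Theta|_1/4$ for every $\Theta$. These two facts give $\operatorname{tr}(C\hat\Omega)\le m$ and $\lambda|\hat\Omega|_1\le m$. Comparing the objective (3.1) at $\hat\Omega$ and at an arbitrary $\Theta$ gives
$$\ell(\hat\Omega)+\tfrac34\lambda|\hat\Omega|_1\le\Lambda,$$
which completes (ii).

Let $T=(C^{1/2}\hat\Omega C^{1/2})^{1/2}$. The inequality $x-1-\log x\ge(\sqrt x-1)^2$ shows that $\|T-I\|_F^2\le\Lambda$. Part (iii) follows from $\|\hat\Omega^{1/2}G\|_F=\|TC^{-1/2}G\|_F$. Part (iv) follows from
$$\|T^2-I\|_*\le\|T-I\|_F\|T+I\|_F\le2(m\Lambda)^{1/2}.$$
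This proves Lemma 5.2.

For Proposition 5.1(i), we use Theorem 2 of Rothman et al. (2008). It states that $\|\hat W-\Delta^{-1}\|=O_p(\omega_{\rm spice})$ for normal data under the present eigenvalue and tuning conditions, when $\omega_{\rm spice}\to0$. It applies because $\hat\Delta$ is distributed as a normal sample covariance matrix with $n-r-1$ degrees of freedom. Lemma 5.1(ii) then gives the claim.

If $\gamma<1/2$, Lemma 5.2(i) gives $\|\hat W-\Delta^{-1}\|=O_p(\lambda_0p)$. Also $\kappa\lesssim\lambda_0ph^{-1/2}$, so Lemma 5.1(ii) gives part (ii).

In part (iii), the hypothesis forces $p=o(n)$, so $\kappa\le h^{-1/2}$ for large $n$. By (5.1), Lemma 5.1(i) applies with $\chi=\lambda_0^2p^{5/2}$. ∎

### S.3. Ingredients for the examples

We use the standard deviation bound for normal sample covariance matrices [Vershynin (2018), Theorem 4.6.1]. If $\Delta$ is a correlation matrix of bounded norm and $I$ is a fixed set of $m=o(n)$ indices, then with high probability
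$$\|\hat\Delta_{II}-\Delta_{II}\|\lesssim\{(m+\log n)/n\}^{1/2},\qquad\|S_{II}-\hat\Delta_{II}\|\lesssim\lambda_0. \tag{S.2}$$
The second inequality follows from the first and the definition of $\mathcal A$.

Let $q\ge16$ be a power of 2, and let $\mathbb F_q$ be the field with $q$ elements. A *frame* of order $q$ consists of an index set of size $\nu$, two numbers $g,\rho$, and four symmetric, translation invariant matrices $A,P,F,B$. Write $\Pi=J/\nu$. We need two frames.

The *line* has index set $\mathbb F_q$, with
$$\nu=q,\qquad g=\rho=1,\qquad A=F=I,\qquad P=B=I-\Pi.$$

The *plane* has index set $\mathbb F_q^2$, with $\nu=q^2$, $g=q/4$ and $\rho=q+2$. Number its $q+1$ directions, and let $\Pi_l$ average over the lines in direction $l$. An entry of $\Pi_l$ is $1/q$ if the two points lie on one such line, and 0 otherwise. Since $\Pi_l\Pi_{l'}=\Pi$ for $l\ne l'$, the matrices $\Pi_l-\Pi$ are mutually orthogonal projections. Put
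$$P=\sum_{l\le q/4}(\Pi_l-\Pi),\qquad F=\sum_{l\le q/2}(\Pi_l-\Pi),\qquad B=\sum_{l\le q/4}(\Pi_l-\Pi_{l+q/2}),$$
$$A=q(P+g\Pi)-(g-1)I.$$
Here $A-I$ is the adjacency matrix of a classical net graph [Bose (1963)].

Both frames have the following properties.

- **(F1)** $P\le F$ are orthogonal projections and $P\mathbf 1=0$. The matrix $A$ is a 0–1 matrix with unit diagonal, $\operatorname{sgn}(P+g\Pi)=A$, and $\operatorname{sgn}P=2A-J$.
- **(F2)** $A\mathbf 1=\alpha\mathbf 1$ and $AP=\alpha'P$, where $\alpha\le\nu/4$, $\ \nu-\alpha=(q-1)\alpha'$, and $\rho/2\le\alpha'\le\nu/q\le\rho$.
- **(F3)** $(\operatorname{sgn}F)F=\rho F$ and $\|\operatorname{sgn}F\|=\rho$.
- **(F4)** $BF=P$, $\ \|B\|\le1$, and $|B|_\infty\le2/\rho$.

For the line these are immediate, with $\alpha=\alpha'=1$. For the plane, $\alpha=g(q-1)+1$ and $\alpha'=q-g+1$. The off-diagonal entries of $P$ are $3/(4q)$ where $A=1$ and $-1/(4q)$ elsewhere. Finally, $\operatorname{sgn}F=2qF-(q-2)I$, and the entries of $B$ lie in $\{0,\pm1/q\}$.

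### S.4. Proof of Lemma 6.1

We exhibit a solution of (3.2), as in the primal–dual witness method [Ravikumar et al. (2011)]. Take the plane of order $q$, and let $\pi=(q-1)/(4q)$ be the diagonal entry of $P$. Define
$$C=\frac{I+P}{1+\pi},\qquad Z=J-2A+I=\tfrac12J-2qP+(q/2-1)I.$$
The matrix $Z$ has zero diagonal, and its off-diagonal entries are $-\operatorname{sgn}P_{ij}$. Since $\lambda q\to0$,
$$C+\lambda Z=\{4/5+o(1)\}I+\{4/5+o(1)\}P+(\lambda q^2/2)\Pi.$$
The off-diagonal entries of its inverse are $-\{5/8+o(1)\}P_{ij}+O(q^{-2})$. They have the signs $Z_{ij}$ and absolute values at least $1/(8q)$. We show that sampling preserves these signs.

Fix $\lambda$, and put $G=(\hat\Delta+\lambda Z)^{-1}-(C+\lambda Z)^{-1}$. By (S.2), $\|G\|\lesssim n^{-\delta/2}$ with high probability.

Fix an index $i$, and let $P'=I-P-\Pi$. Let $\mathcal T_1$ and $\mathcal T_2$ consist of the vectors in $\operatorname{span}P$ and $\operatorname{span}P'$ whose $i$th entry is zero. Both spaces have dimension of order $q^2$. An orthogonal map of either space, extended by the identity, commutes with $C$ and $Z$ and fixes the $i$th coordinate vector. The projection of the $i$th column of $G$ on that space is therefore spherically distributed. By the tail bound for a coordinate of a uniform unit vector, each entry of this projection is $\lesssim\|G\|\sqrt{\log n}/q$ with high probability.

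The orthogonal complement of $\mathcal T_1\oplus\mathcal T_2$ is spanned by three orthogonal vectors: $\mathbf 1$ and the $i$th columns of $P$ and $P'$. After normalization, each has $j$th entry $O(1/q)$ for $j\ne i$. Consequently, with high probability,
$$\max_{i\ne j}|G_{ij}|\lesssim n^{-\delta/2}\sqrt{\log n}/q=o(1/q).$$

Both inverses in $G$ have derivatives in $\lambda$ of norm $O(q^2)$. A grid of mesh $n^{-2}$ therefore makes this bound uniform over $\mathcal I$. Replacing $\hat\Delta$ by $S$ changes the first inverse by $O(\lambda_0)=o(1/q)$.

Thus $(S+\lambda Z)^{-1}$ is positive definite with off-diagonal signs $Z$, so it equals $\hat\Omega$. Now $\|Z-J/2\|\le2q$ and $\|S-C\|\lesssim\lambda q$. Also
$$\|\hat W^{-1}-\hat\Omega^{-1}\|\lesssim\lambda(1+\lambda q^2)\lesssim\lambda q.$$
This proves the first bound. It implies $\hat W^{-1}\ge I/2+(\lambda/2)J$, which gives the second. ∎

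### S.5. Proof of Lemma 6.2

We first prescribe the population solution of (3.1) and read off $C$ from (3.2). We then show that its large weight survives sampling. The multiscale approach was suggested by the Steklov problem, in which orthogonal polynomials grow polynomially although their weight is bounded above and below [Denisov (2018)]. No result from that theory is used.

Put $\vartheta=\lambda_0b^{1/2}$. For large $n$ we have $\vartheta\le n^{-2\delta}$ and $\lambda_0b\ge1$.

**Step 1: Levels.** For a fixed power $q\ge16$ of 2, let $\sigma=q^2/(q+2)$ and
$$L_1=\Big\lfloor\frac{\log(p'/b)}{\log q}\Big\rfloor,\qquad L_2=\Big\lfloor\frac{\log(\lambda_0b)}{\log\sigma}\Big\rfloor,\qquad L=L_1+L_2.$$
Since $L\le\log p/\log\sigma$, we can fix $q=q(\gamma,\delta)$ so that
$$40000^L\le n^{\delta/4} \tag{S.3}$$
for large $n$. Implied constants below may depend on $q$.

Put $t=\sqrt q/100$ and $\zeta=10^{-3}q^{-5}$. Choose a power $q_*$ of 2 so that $N_0=q_*^2(q+2)^{L_2}$ satisfies
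$$\zeta/4<\lambda_*N_0\le\zeta.$$
Since $\lambda_0(q+2)^{L_2}\le4^L\vartheta^2\to0$, this is possible and $q_*\to\infty$.

Frame $k$ is the line of order $q$ for $0\le k<L_1$, the plane of order $q$ for $L_1\le k<L$, and the plane of order $q_*$ for $k=L$. From now on, a subscript $k$ identifies the objects of frame $k$; in particular, $\Pi_k=J/\nu_k$. Put
$$N_{k+1}=N_k/\rho_k,\qquad m_k=N_k/\nu_k.$$
These are integers, with $m_L=1$ and $m_k\ge4$ for $k<L$.

The predictors at level $k$ are indexed by $(z_0,\dots,z_k,j)$, where $z_i$ is a point of frame $i$ and $1\le j\le m_k$. Level $k$ has $N_0\prod_{i<k}(\nu_i/\rho_i)$ predictors. These sizes grow geometrically, so the total dimension is at most $2N_0q^{L_1}\sigma^{L_2}\le p'$. Similarly,
$$\sum_{k=0}^L\prod_{i<k}\nu_i\le2q^{L_1+2L_2}\le2\cdot4^L\vartheta^2p'\le\vartheta p'. \tag{S.4}$$

**Step 2: The population solution.** Let $u_k\in\mathbb R^{m_k}$ and $e_k\in\mathbb R^{\nu_k}\otimes\mathbb R^{m_k}$ be the unit vectors with equal positive entries. The vector $e$ in the lemma is $e_0$, placed at level 0. Its nonzero entries equal $N_0^{-1/2}\lesssim\lambda_0^{1/2}$.

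Define the projections
$$E_0=1,\qquad E_k=F_0\otimes\dots\otimes F_{k-2}\otimes P_{k-1}\quad(k\ge1).$$
They satisfy $E_k\otimes P_k\le E_{k+1}$. Define linear maps $U_k$ by
$$U_kw=(E_kw)\otimes e_k+t\{(E_{k-1}\otimes P_{k-1})w\}\otimes u_{k-1}.$$
The first term is placed at level $k$. The second is placed at level $k-1$, and is absent for $k=0$.

Let $\mathcal U$ be the sum of the ranges of the $U_k$. By (S.4), $\dim\mathcal U\le\vartheta p'$. Let $H'$ be the projection $E_L\otimes P_L$ at level $L$, extended by zero. It annihilates $\mathcal U$. Set
$$M_L=g_L,\qquad M_k=g_kt^2M_{k+1},\qquad H=H'+\sum_{k=0}^LM_kU_kU_k^T\ge0.$$
Then $e^THe=M_0$. Using $q^2/\sqrt{q+2}\ge\sigma^{3/2}$ and (S.3),
$$M_0\ge\tfrac14\,40000^{-L}q^{L_1+2L_2}q_*\gtrsim n^{-\delta/4}\,\frac{p'}b\,\lambda_0^{-1/2}(\lambda_0b)^{3/2}=n^{-\delta/4}\vartheta p'. \tag{S.5}$$

The matrix $H$ is block tridiagonal in the levels, with
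$$H_{kk}=(M_k/g_k)\,E_k\otimes(P_k+g_k\Pi_k)\otimes u_ku_k^T,$$
$$H_{k,k+1}=tM_{k+1}\,E_k\otimes P_k\otimes u_ke_{k+1}^T.$$
Define a symmetric block tridiagonal matrix $Z$ by
$$Z_{kk}=m_k\,(\operatorname{sgn}E_k)\otimes\tfrac12(3A_k-J)\otimes u_ku_k^T,$$
$$Z_{k,k+1}=\sqrt{m_kN_{k+1}}\,(\operatorname{sgn}E_k)\otimes(2A_k-J)\otimes u_ke_{k+1}^T.$$
By (F1), $Z$ has unit diagonal, and its individual entries satisfy
$$Z_{ij}=\operatorname{sgn}H_{ij}\ \text{ if }H_{ij}\ne0,\qquad|Z_{ij}|\le\tfrac12\ \text{ if }H_{ij}=0. \tag{S.6}$$

Let $D=\operatorname{diag}\{(I+H)^{-1}\}$. The matrix $H$ is unchanged if any $z_i$ is translated simultaneously at all levels, or if $j$ is permuted within a level. Hence $D$ is constant on each level.

The range of $H$ lies in the range of the block diagonal projection with blocks $I\otimes(P_k+\Pi_k)\otimes u_ku_k^T$. The diagonal entries of this projection are at most $1/m_k\le1/4$ for $k<L$, and equal $\alpha_L/\nu_L\le1/4$ for $k=L$. Thus $\frac34I\le D\le I$.

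Finally, put
$$\Omega_0=D^{1/2}(I+H)D^{1/2},\qquad Z_0=Z-I,\qquad C=\Omega_0^{-1}-\lambda_*Z_0.$$
The matrix $C$ has unit diagonal. By (S.6), $\Omega_0$ satisfies (3.2) with $S=C$ and $\lambda=\lambda_*$.

**Step 3: $C$ is well conditioned.** By (F1)–(F3),
$$(\operatorname{sgn}E_k)E_k=\tau_k(N_0/N_k)E_k\ \text{ with }1\le\tau_k\le2,\qquad\|\operatorname{sgn}E_k\|\le qN_0/N_k.$$
It follows that $\|Z_{kk}\|\le qN_0$ and $\|Z_{k,k+1}\|\le q^{3/2}N_0$. Therefore $\|Z\|\le q^2N_0$.

Write $v\in\mathcal U$ as $\sum_kU_kw_k$ with $w_k\in\operatorname{span}E_k$. Its component at level $k$ is $x_k+ty_k$, where
$$x_k=w_k\otimes e_k,\qquad y_k=\{(E_k\otimes P_k)w_{k+1}\}\otimes u_k,\qquad y_L=0. \tag{S.7}$$
Property (F2) gives
$$x_k^TZ_{kk}x_k=\tau_kN_0\frac{3\alpha_k-\nu_k}{2\nu_k}\|w_k\|^2\le-\frac{N_0}8\|w_k\|^2,$$
$$y_k^TZ_{kk}y_k=\tau_kN_0\frac{3\alpha_k'}{2\nu_k}\|y_k\|^2\le\frac{3N_0}q\|w_{k+1}\|^2,$$
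$$y_k^TZ_{k,k+1}x_{k+1}=\tau_kN_0\frac{2\alpha_k'}{\sqrt{\nu_k\rho_k}}\|y_k\|^2\le\frac{4N_0}{\sqrt q}\|w_{k+1}\|^2.$$
The other terms in $v^TZv$ vanish. Indeed, $x_k^TZ_{kk}y_k=0$ and $Z_{k,k+1}y_{k+1}=0$ because $P_k\mathbf 1=0$ and $P_{k+1}\mathbf 1=0$. Also $x_k^TZ_{k,k+1}x_{k+1}=0$, because the last factor of $E_{k+1}$ is $P_k$.

Let $\tilde Z=D^{1/2}ZD^{1/2}$. Since $D$ is constant on levels and $\|v\|^2\le(1+t^2)\sum_k\|w_k\|^2$,
$$v^T\tilde Zv\le N_0\Big(-\frac3{32}+\frac{8t}{\sqrt q}+\frac{3t^2}q\Big)\sum_k\|w_k\|^2\le-\frac{N_0}{100q}\|v\|^2\qquad(v\in\mathcal U).$$

The space $\mathcal U$ reduces $H$, and $H=H'\le I$ on $\mathcal U^\perp$. For $v=v_1+v_2$ with $v_1\in\mathcal U$ and $v_2\perp\mathcal U$, we therefore have
$$\begin{aligned}
v^TD^{1/2}CD^{1/2}v&\ge\tfrac12\|v_2\|^2+\lambda_*N_0\Big\{\frac{\|v_1\|^2}{100q}-2q^2\|v_1\|\|v_2\|-q^2\|v_2\|^2\Big\}\\
&\ge\frac{\lambda_*N_0}{200q}\|v_1\|^2+\Big(\frac12-201q^5\zeta\Big)\|v_2\|^2\ \ge\ \frac\zeta{800q}\|v\|^2.
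\end{aligned}$$
Also $\|C\|\le4/3+\lambda_*+\zeta q^2\le2$. Thus $C$ is a correlation matrix, and we may take $K=800q/\zeta$.

**Step 4: Stability under sampling.** Divide level $k$ into *cells* according to the values of $z_i$ for $i<\min(k,L_1)$. Each cell has at most $N_0\sigma^{L_2}\le b$ elements. Call two cells *linked* if the block of $Z$ between them is nonzero.

The factors of $E_k$ with index $i<\min(k-1,L_1)$ are identity matrices. Hence each cell is linked to at most $3q^2$ cells, and $Z$ has $O(bp')$ nonzero entries. Let $\Phi$ equal $S-C$ on linked pairs of cells and zero elsewhere. Applying (S.2) to each linked pair shows that $\|\Phi\|\lesssim\vartheta$ with high probability. The rest of the proof is deterministic on this event.

We next bound $\Lambda$ in Lemma 5.2 by using $\Theta=D^{1/2}(I+H')D^{1/2}$. The matrix $\Theta^{-1}-\Omega_0^{-1}$ has bounded norm and rank at most $\dim\mathcal U$. Also $\|\lambda_*Z_0\|_F^2\lesssim\vartheta^2p'$. Since $\Theta$ and $C$ are both well conditioned,
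$$\ell(\Theta)\lesssim\|\Theta^{-1}-C\|_F^2\lesssim\vartheta p'.$$
The support of $H'$ lies in that of $Z$, and $\|H'\|_F^2\le p'$. By the Cauchy–Schwarz inequality, $\lambda|\Theta|_1\lesssim\vartheta p'$. Hence $\Lambda\lesssim\vartheta p'$ for all $\lambda\in\mathcal I$.

Put $\Upsilon=\hat\Omega-\Omega_0$. Lemma 5.2 applies to both $\hat\Omega$ and $\Omega_0$, and gives
$$\|\Upsilon\|_*\lesssim\vartheta^{1/2}p',\qquad\lambda_0|\Upsilon|_1\lesssim\vartheta p',\qquad\|\hat\Omega\|\lesssim\vartheta p'. \tag{S.8}$$
Define
$$\mathcal J=\langle\Upsilon,\Omega_0^{-1}-\hat\Omega^{-1}\rangle=\|\Omega_0^{-1/2}\Upsilon\hat\Omega^{-1/2}\|_F^2.$$
Subtracting the two instances of (3.2) gives
$$\mathcal J+\lambda\langle\Upsilon,\hat Z-Z_0\rangle=-\langle\Upsilon,S-C\rangle+(\lambda_*-\lambda)\langle\Upsilon,Z_0\rangle.$$

Each entry contributes a nonnegative amount to $\langle\Upsilon,\hat Z-Z_0\rangle$, by monotonicity of the subgradient of the absolute value. If $i\ne j$ and $H_{ij}=0$, the contribution is at least $|\Upsilon_{ij}|/2$, by (S.6). Between cells that are not linked, $H_{ij}=0$ and $|S_{ij}-C_{ij}|\le\lambda/4$. So (S.8) yields, whenever $|\lambda-\lambda_*|\le n^{-\delta}\lambda_0$,
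$$\mathcal J+\frac\lambda4\sum_{i\ne j:\,H_{ij}=0}|\Upsilon_{ij}|\le\|\Phi\|\|\Upsilon\|_*+|\lambda-\lambda_*||\Upsilon|_1\lesssim n^{-\delta}\vartheta p'. \tag{S.9}$$

**Step 5: The weight on $e$.** We construct a matrix that is supported on the zeros of $H$ and has the same quadratic form on $\mathcal U$ as $ee^T$. Let $c=t^2/(q-1)<1/2$, and let $V$ be block diagonal with
$$V_{kk}=c^kB_0\otimes\dots\otimes B_{k-1}\otimes\frac{J-A_k}{\nu_k-\alpha_k}\otimes u_ku_k^T.$$
Its nonzero entries lie in off-diagonal positions where $H$ is zero. The matrix $(J-A_k)/(\nu_k-\alpha_k)$ is doubly stochastic, with entries at most $4/(3\nu_k)$. By (F4) and (S.4),
$$\|V\|\le1,\qquad|V|_\infty\le\frac4{3N_0}\lesssim\lambda_0,\qquad\|V\|_F^2\lesssim\vartheta p'.$$

For $v\in\mathcal U$ as in (S.7), put $\pi_0=w_0^2$ and $\pi_k=\|(P_0\otimes\dots\otimes P_{k-1})w_k\|^2$. By (F2), $(J-A_k)/(\nu_k-\alpha_k)$ acts as $-1/(q-1)$ on $\operatorname{span}P_k$ for $k<L$. Together with (F4), this gives
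$$x_k^TV_{kk}x_k=c^k\pi_k,\qquad x_k^TV_{kk}y_k=0,\qquad t^2y_k^TV_{kk}y_k=-c^{k+1}\pi_{k+1}\quad(k<L),$$
and the first identity also holds for $k=L$. The sum over levels telescopes to $v^TVv=\pi_0=(e^Tv)^2$.

Let $\Xi=ee^T-V$. Let $\mathsf P$ project on $\mathcal U$, and put $\mathsf Q=I-\mathsf P$. We have just shown that $\mathsf P\Xi\mathsf P=0$. With $\tilde\Upsilon=D^{-1/2}\Upsilon D^{-1/2}$ and $G=(I+\mathsf P)\Xi$, it follows that $\langle\tilde\Upsilon,\Xi\rangle=\operatorname{tr}(\mathsf Q\tilde\Upsilon G)$. Hence
$$|\langle\tilde\Upsilon,\Xi\rangle|\le\|\mathsf QD^{-1/2}\Omega_0^{1/2}\|\;\mathcal J^{1/2}\;\|\hat\Omega^{1/2}D^{-1/2}G\|_F\lesssim n^{-\delta/2}\vartheta p'.$$
Here the square of the first factor is $\|\mathsf Q(I+H)\mathsf Q\|\le2$. The second factor is bounded by (S.9), and the third is $\lesssim(\vartheta p')^{1/2}$ by Lemma 5.2(iii).

The support of $V$ and (S.9) also give $|\langle\tilde\Upsilon,V\rangle|\lesssim n^{-\delta}\vartheta p'$. Adding the two bounds and using (S.5),
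$$|e^T\tilde\Upsilon e|\lesssim n^{-\delta/2}\vartheta p'=o(M_0).$$
Since $e$ is an eigenvector of $D$, we conclude that $e^T\hat\Omega e\ge M_0/2$ for large $n$.

Finally, $\|\hat D^{-1/2}e-e\|\lesssim\lambda_0$, and $\lambda_0^2\|\hat\Omega\|=o(M_0)$ by (S.8). Therefore $e^T\hat We\ge M_0/4$, and (S.5) completes the proof. ∎

### S.6. Proof of Proposition 6.1

Take $d=r=1$ and $\beta=1$. Up to an irrelevant sign, $\hat\Gamma=\Gamma+\Psi$ with $\Psi\sim N_p(0,\Delta/n)$. By (S.1),
$$\mathcal E(\hat R)\ge K^{-1/2}\min_\pm\|\pm\hat\eta-\eta\|. \tag{S.10}$$

**Part (i).** Let $\Delta=\operatorname{diag}(C,I)$, where $C$ is the block of Lemma 6.1 with $p/8<q^2\le p/2$. Let $\Gamma=\mathbf 1$, and let $u$ be the unit vector with equal positive entries on the first block. With high probability,
$$\|\hat W^{-1}-\Delta-\theta uu^T\|\lesssim\lambda_0p^{1/2},\qquad\theta=\lambda q^2/2\asymp\lambda_0p\to0.$$
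It follows that $\|\hat\eta-\eta\|=o_p(p^{-1/2})$. Hence $u^T\hat\eta\gtrsim p^{-1/2}$ with probability tending to one.

Let $z$ be a unit vector that is constant on each of the two blocks and orthogonal to $\mathbf 1$. Then $|z^Tu|\ge2^{-1/2}$ and $z^T\Delta\eta=0$. Moreover,
$$z^T\hat W^{-1}\hat\eta=z^T\Psi/(\hat\Gamma^T\hat W\hat\Gamma)=O_p(n^{-1/2}p^{-1}).$$
Consequently, for either sign,
$$|z^T\Delta(\pm\hat\eta-\eta)|=\theta\,|z^Tu|\,|u^T\hat\eta|+O_p(\lambda_0)\gtrsim\lambda_0p^{1/2}$$
with probability tending to one. Now apply (S.10).

**Parts (ii) and (iii).** Take $\delta$, $p'$ and $b$ as in Lemma 6.2. Choose $T=O(n^\delta)$ points of $\mathcal I$ such that every $\lambda\in\mathcal I$ is within $n^{-\delta}\lambda_0$ of one of them. Build a block diagonal $\Delta$ from three parts:

- one block from Lemma 6.2 for each of the $T$ points, using $o(p)$ coordinates in all;
- as many copies as fit of the block from Lemma 6.1 with size in $(b/4,b]$;
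- an identity matrix on the remaining coordinates, of which there are at most $b=o(p)$.

Let $v$ be $T^{-1/2}$ times the sum of the vectors $e$ belonging to the first part. Let $\Gamma_0$ be the indicator vector of the second part. Set
$$\Gamma=\Gamma_0+av,\qquad a^2=n^{5\delta}\lambda_0^{-2}b^{-3/2}.$$
Since $b\ge n^{1/2}$ for large $n$, we have $a^2\lesssim n^{1/4+5\delta}$. Thus $a^2=o(p)$ and $|av|_\infty\lesssim a\lambda_0^{1/2}\to0$, so $\Gamma$ has the stated form.

Write $\|x\|_{\hat W}^2=x^T\hat Wx$. With high probability $\hat W$ is block diagonal, and Lemmas 6.1 and 6.2 give, simultaneously for all $\lambda\in\mathcal I$,
$$\|\Gamma_0\|_{\hat W}^2\le\frac{8p}{\lambda_0b},\qquad\|av\|_{\hat W}^2\ge a^2n^{-4\delta}\lambda_0pb^{1/2}=n^\delta\frac p{\lambda_0b}.$$
By Lemma 5.2(ii), $\sum_{i,j}|\hat W_{ij}|\lesssim p/\lambda_0$. Since $|\Psi|_\infty=O_p(\lambda_0)$,
$$\sup_{\lambda\in\mathcal I}\|\Psi\|_{\hat W}^2=O_p(\lambda_0p)=O_p\{p/(\lambda_0b)\}. \tag{S.11}$$
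This step uses no independence between $\lambda$ and $\Psi$.

Therefore $\|\Gamma_0\|_{\hat W}+\|\Psi\|_{\hat W}=o_p(\|av\|_{\hat W})$. The Cauchy–Schwarz inequality in the $\hat W$ inner product gives
$$\hat\eta^T(av)=1+o_p(1),\qquad\hat\eta^T\Gamma=1+o_p(1).$$
In particular $\|\hat\eta\|\ge\{1+o_p(1)\}/a$, while $\|\eta\|\lesssim p^{-1/2}=o(1/a)$. By (S.10), $\mathcal E(\hat R_{\rm spice})\gtrsim1/a$ with probability tending to one.

If $\gamma\le2/3$, then $b=p'$ and $1/a=n^{-4\delta}\lambda_0p^{3/4}$. Taking $4\delta<\epsilon$ proves (ii).

If $\gamma>2/3$, then $b\gtrsim n^{\min(\gamma,1)-5\delta}$, so $a\to0$ when $\delta$ is small enough. This gives the first claim in (iii). For the second, put $h_0=\Gamma^T\Delta^{-1}\Gamma$, so that $\Delta\eta=\Gamma/h_0$. Given the sample, the reductions evaluated at $X_{\rm new}$ satisfy
$$\operatorname{var}(R)=\operatorname{var}(\xi_{\rm new})+h_0^{-1}=O(1),$$
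$$\operatorname{cov}(\hat R,R)=(\hat\eta^T\Gamma)\operatorname{var}(R),\qquad\operatorname{var}(\hat R)\ge\|\hat\eta\|^2/K.$$
Their squared correlation is thus $O_p(a^2)$, which tends to zero. ∎

For the statement in Section 7.2, multiply $\Gamma$ by $(h/p)^{1/2}$. The argument for (i) then gives the lower bound $\lambda_0ph^{-1/2}$, since $\|\Psi\|=o_p(1)$. In (ii), the squared norms of $\Gamma_0$ and $av$ are both multiplied by $h/p$. The noise term in (S.11) remains negligible, because $h\ge\lambda_0^2p^{5/2}$ implies $\lambda_0p\le h/(\lambda_0b)$. The lower bound becomes $n^{-\epsilon}\lambda_0p^{5/4}h^{-1/2}$.
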